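\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\fxt}[2]{\lceil#1\rfloor^{#2}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Fixed-Time Adaptive Control of All Minimal Linear Plants of a Given Order by One Continuous Periodic Output Feedback}
\author{Claude}
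\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article shows that a single controller can stabilize, in a prescribed time, every controllable and observable linear time-invariant plant with given numbers of states, inputs and outputs. The controller is a finite-dimensional, time-periodic output feedback with a continuous right-hand side. It needs no excitation assumption, parameter bound, matching condition or minimum-phase property. For each plant, the origin of the whole closed loop is globally fixed-time stable, from any initial time and any controller state. It is also input-to-state stable with respect to disturbances and measurement noise, with a plant-dependent gain that is linear up to a power of a logarithm. Conversely, no continuous periodic finite-dimensional controller gives uniform global asymptotic stability for all such plants of two different orders. Thus the exact order must be known, and an upper bound does not suffice. The time dependence and a logarithmic loss in the gain from noise to input are also unavoidable. Under a non-resonance condition, the design gives exact fixed-time tracking of attainable references generated by a known linear differential equation.
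\end{abstract}

\section{Introduction}
Model Reference Adaptive Control (MRAC) makes an unknown plant follow a chosen model by adjusting the controller online \cite{narendra}. The classical theory proves that the tracking error converges. It does not, in general, prove that the closed loop has an asymptotically stable equilibrium, because the adjusted gains may stop anywhere in a continuum of values. This difference is responsible for parameter drift and bursting under small disturbances \cite{anderson}.

The usual remedy is an excitation assumption on the regressor. Persistent excitation has been relaxed to rank conditions on stored data \cite{chowdhary}, to initial or interval excitation (IE) \cite{roy}, and recently to informativity conditions on noisy data \cite{wang}. Each of these is a hypothesis on the trajectory. None holds along a trajectory at rest, which is the one whose stability is in question.

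Fixed-time (FxT) stability \cite{polyakov} asks for more: Lyapunov stability, and exact convergence within a time that is independent of the initial condition. Robust FxT output feedback is available for known linear plants; see, e.g., \cite{zhang}. For unknown plants there are direct adaptive FxT designs \cite{zimenko} and event-triggered designs with finite-time identification \cite{karafyllis}. Our starting point is the work of Paul, Nath, Kar, Efimov and Ushirobira \cite{paul}, who seek an indirect MRAC scheme that is fixed-time input-to-state stable (FxT-ISS), with errors proportional to the disturbance. They assume a measured state, a known input vector, a matching condition and IE. Their filters start from zero, their time bound depends on the level of excitation, and their tracking error is shown to reach a chosen neighborhood of the origin. Output feedback is left open.

Much larger classes of plants are covered by universal controllers \cite{nussbaum,martensson}, which make the plant state converge while a search variable settles at a trajectory-dependent value. The switching controllers of \cite{fu,millerdavison} also give Lyapunov-type estimates when the switching logic starts from its prescribed initial value. Self-excitation gives adaptive regulation of arbitrary plants of known order \cite{kreisselmeiersmith}. Stability of the origin of the \emph{entire} closed loop under one time-varying feedback has been obtained for finite and certain countable families \cite{homockqai}, and for compact sets of plants \cite{miller}. We know of no such result for all minimal plants of a given order, even with asymptotic convergence in place of FxT convergence.

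In this article, we solve that problem in its FxT form and show that the order is indispensable information. The main contributions are as follows:
\begin{itemize}
\item For given dimensions and any $T>0$, one continuous periodic output feedback makes the closed loop FxT-ISS with settling time $T$ for every minimal plant. The gain is linear up to a power of a logarithm, with a plant-dependent constant (Theorem~\ref{th:main}).
\item No continuous periodic finite-dimensional controller gives uniform global asymptotic stability for all minimal plants of two different orders (Theorem~\ref{th:order}).
\item For references generated by a known linear differential equation, the MRAC problem of \cite{paul} is solved without IE and with both system matrices unknown. The output-feedback version is solved under attainability and non-resonance conditions (Corollary~\ref{cor:mrac}).
\item The time dependence, a logarithmic loss in the gain from noise to input, and some restriction on the references are all necessary (Theorem~\ref{th:limits}).
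\end{itemize}

The obstacle is that a weakly controllable plant may need a very large input while all measured signals are very small. A continuous controller must produce that input before the deadline. Yet small noise acting on a well-conditioned plant can generate the same measurements, and then the input must stay small. We resolve this conflict by storing a small multiple of the required input and amplifying it in fixed time. The amplification is accompanied by a probing signal that has no net effect on the estimated plant. If the estimate is right, the probe is harmless. If the request is spurious, the probe reveals the true plant and the amplification stops.

The other ingredients are known. We use modulating functions \cite{shinbrot}, regressor extension \cite{kreisselmeier,roy,paul}, the rank count behind the fundamental lemma \cite{willems}, probing proportional to the state \cite{kreisselmeiersmith}, periodic alternation between observation and action \cite{coron94}, and an internal model \cite{francis}. The proof of Theorem~\ref{th:order} follows the idea of Wa\.zewski's principle \cite{wazewski}.

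Section~\ref{sec:prelim} gives preliminaries and states the problem. Section~\ref{sec:id} treats identification, and Section~\ref{sec:control} presents the controller and the tracking result. Section~\ref{sec:nec} contains the converse results, and Section~\ref{sec:ex} an example. The theorems are proved in the Appendix, after the conclusion.

\emph{Notation:} $|\cdot|$ is the Euclidean or induced norm, and $\|w\|_I$ is the essential supremum of $|w|$ on $I$. We write $D=d/dt$ and $s_+=\max\{s,0\}$. A polynomial is identified with its coefficient vector. The map $\clip$ projects $\R$ onto $[0,1]$, and $\sat_\rho$ projects each entry of a vector onto $[-\rho,\rho]$. The signed power $\fxt{z}{a}=|z|^a\operatorname{sgn}z$ acts entrywise. The relation $a\lesssim b$ means $a\le Lb$, where $L$ depends only on the plant and on fixed design choices; $a\asymp b$ means $a\lesssim b\lesssim a$. For $s>0$ and integers $k\ge1$, put
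\[
\nu(s)=1+\ln^2 s,\qquad \vartheta_k(s)=s\,(k+|\ln s|)^k,\qquad \vartheta_k(0)=0 .
\]
Each $\vartheta_k$ is of class $\mathcal K_\infty$, and $\vartheta_i(L\vartheta_j(s))\lesssim\vartheta_{i+j}(s)$ for fixed $L>0$.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Preliminaries}
Consider $\dot\xi=F(t,\xi,w)$, where $F$ is continuous, $F(t,0,0)=0$, and $w$ is measurable and locally essentially bounded. Solutions need not be unique. The following properties are required of \emph{all} maximal solutions, for all $t_0$ and $\xi(t_0)$, and include existence on $[t_0,\infty)$.

\begin{definition}
The system is said to be:
\begin{enumerate}
\item \emph{uniformly globally asymptotically stable} (UGAS) if, for $w=0$, $|\xi(t)|$ is bounded by a class $\mathcal{KL}$ function of $(|\xi(t_0)|,t-t_0)$;
\item \emph{FxT stable} with settling time $T$ if, in addition, $\xi(t)=0$ for $t\ge t_0+T$ when $w=0$;
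\item \emph{FxT-ISS} with settling time $T$ if there are $\gamma_1,\gamma_2\in\mathcal K_\infty$ such that
\[
|\xi(t)|\le\gamma_1(|\xi(t_0)|)\,\mathbf 1_{\{t<t_0+T\}}+\gamma_2(\|w\|_{[t_0,t]}).
\]
\end{enumerate}
\end{definition}

Each property implies the preceding one. Next, let a symmetric matrix $M$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $v_i$. Define
\[
\gap_j(M)=\big(\lambda_j-(\lambda_{j+1})_+\big)_+,\qquad M^{[j]}=\sum_{i\le j}\lambda_i^{-1}v_iv_i^\top ,
\]
with $\lambda_{j+1}=0$ if $M$ has size $j$. The truncated inverse $M^{[j]}$ is defined on the open set $\{\gap_j>0\}$.

\begin{lemma}\label{lem:inv}
The map $M\mapsto M^{[j]}$ is smooth on this set. If $M^\circ\ge0$ has rank $j$, $\lambda_j(M^\circ)\ge\lambda>0$ and $|M-M^\circ|\le\lambda/4$, then
\[
\gap_j(M)\ge\lambda/2,\qquad |M^{[j]}|\le2/\lambda,\qquad |M^{[j]}-(M^\circ)^{[j]}|\le3|M-M^\circ|/\lambda^2 .
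\]
\end{lemma}
\begin{proof}
The matrix $M^{[j]}$ is the Cauchy integral of $s^{-1}(sI-M)^{-1}$ along a vertical line through the gap, so it is smooth in $M$. The first two bounds follow from Weyl's inequalities. On the line $\Re s=\lambda/2$, the resolvents of $M^\circ$ and $M$ have norms at most $1/|s|$ and $2/|s|$. The resolvent identity bounds the difference by $\pi^{-1}|M-M^\circ|\int|s|^{-3}|ds|=8|M-M^\circ|/(\pi\lambda^2)$.
\end{proof}

Let $b_j(t)=t^j(1-t)$ on $[0,1]$ and $b_j(t)=0$ elsewhere, for $j\ge1$. Moments against these functions are free of aliasing.

\begin{lemma}\label{lem:mom}
Let $a(D)\phi=0$, where $a$ is monic of degree $N$. If $\int_0^1\phi\,b_j\,dt=0$ for $j=1,\dots,2N$, then $\phi=0$.
\end{lemma}
\begin{proof}
By Hermite interpolation, there is a polynomial $Q$ of degree at most $2N+1$ with $Q(0)=\dots=Q^{(N)}(0)=0$, with arbitrary values $Q(1),\dots,Q^{(N-1)}(1)$, and with $(a(-D)Q)(1)=0$. Then $a(-D)Q$ lies in the span of $b_1,\dots,b_{2N}$, so $\int_0^1\phi\,a(-D)Q\,dt=0$. Integration by parts turns this integral into a bilinear form in the derivatives of order below $N$ of $\phi$ and $Q$ at $1$. Its matrix is anti-triangular with entries $\pm1$ on the antidiagonal. Hence these derivatives of $\phi$ vanish, and $\phi=0$.
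\end{proof}

The converse results use two classical facts about continuous vector fields.

\begin{lemma}\label{lem:top}
\begin{enumerate}[label=(\roman*)]
\item {\rm(Kneser--Hukuhara; see \cite[Ch.~2]{aubin}.)} Suppose that all solutions issuing at time $0$ from a compact connected set exist and are uniformly bounded on $[0,t_1]$. Then they form a connected subset of $C([0,t_1])$.
\item {\rm(\cite{krasnoselskii}; see also \cite[Ch.~11]{coronbook}.)} An asymptotically stable equilibrium of a time-invariant field on $\R^j$ has index $(-1)^j$.
\end{enumerate}
\end{lemma}

\subsection{Problem Formulation}
Consider the plant
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+d,\qquad y=Cx+v,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, and $w=(d,v)$ collects the disturbance and the measurement noise. No bound on $w$ is known. The numbers $m,p\ge1$ are fixed throughout. Let $\cP_n$ be the set of all minimal, i.e., controllable and observable, triples $P=(A,B,C)$ of order $n\ge1$. A controller
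\begin{equation}\label{eq:ctrl}
\dot z=f(t,z,y),\qquad u=U(t,z,y)
\end{equation}
is called \emph{admissible} if $z$ is finite-dimensional and $f,U$ are continuous, periodic in $t$ with a common period, and zero at $(z,y)=0$.

Given $n$ and $T$, the objective is one admissible controller for which the closed loop, with state $(x,z)$, is FxT-ISS with settling time $T$ for every $P\in\cP_n$. All filters and estimates are part of $z$, so their initial values are arbitrary.

\section{Fixed-time Identification of Plant Parameters}\label{sec:id}
Put
\[
N=np,\qquad \bar n=n+mn,\qquad k_0=4n+2N+6 .
\]
Along a smooth trajectory of $P\in\cP_n$ with $w=0$, let
\[
J=\col\big(y,u,\dot y,\dot u,\dots,y^{(n-1)},u^{(n-1)}\big).
\]
By observability, $J$ is an injective linear function of $(x,u,\dots,u^{(n-1)})$. Its values therefore fill a subspace $E_P$ of dimension $\bar n$. Since $y^{(n)}$ is a linear function of the same variables, there is a unique matrix $\Theta_P$ with
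\begin{equation}\label{eq:reg}
y^{(n)}=\Theta_PJ,\qquad \Theta_PE_P^\perp=0 .
\end{equation}

To avoid differentiation, fix a smooth function $\omega$ supported in $[0,7]$ and equal to $1$ on $[1,6]$. Let $g$ be the piecewise linear function that equals $1$ at $t=1,2,5,6$ and $0$ at all other integers. For $0\le i,j\le n$, introduce the filters
\begin{equation}\label{eq:X}
\dot X_{ij}=(-D)^i[t^j\omega(t)]\,\col(y,u),\qquad \Phi_i=\sum_{j=0}^n(-1)^j\binom nj t^{n-j}X_{ij}.
\end{equation}
Let $\Phi=\col(\Phi_0,\dots,\Phi_{n-1})$, and let $Y$ consist of the first $p$ entries of $\Phi_n$. The extended regression and the estimate are
\begin{equation}\label{eq:MH}
\dot M=g\,\Phi\Phi^\top,\qquad \dot H=g\,Y\Phi^\top,\qquad \hT=HM^{[\bar n]} .
\end{equation}
Here $M$ is symmetric, and $\hT$ is defined when $\gap_{\bar n}(M)>0$.

Suppose that the filters start from zero at time $0$ and are driven by a smooth trajectory with $w=0$. Integration by parts gives
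\[
\Phi_i(t)=\int_0^t(t-s)^n\omega(s)\col\big(y^{(i)}(s),u^{(i)}(s)\big)\,ds .
\]
Consequently,
\begin{equation}\label{eq:ideal}
\Phi(t)\in E_P,\qquad H=\Theta_PM,\qquad D^{n+1}\Phi=n!\,J\ \text{ on }(1,6).
\end{equation}
By approximation in $L^1$, these relations also hold for piecewise continuous inputs, the last one in the sense of distributions.

The controller will generate its own excitation, of the following type.

\begin{definition}\label{def:probe}
Let $R>0$ and $0<\tau\le1$, and let $I$ be a subinterval of $[1,2]$ or of $[5,6]$. An input $u$ \emph{contains an $(R,\tau)$-probe on $I$} if $D^{N+1}u=\alpha(D)\psi$ in the interior of $I$, as distributions, where:
\begin{enumerate}
\item $\alpha$ is a scalar polynomial of degree at most $N+1$ with $|\alpha|\ge1$, and $\psi$ is continuous;
\item $I$ is the union of consecutive intervals $I_1,\dots,I_{2m+1}$, and the odd-numbered ones have length at least $\tau$ and carry $\psi=0$;
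\item on $I_{2j}$, all components of $\psi$ other than $\psi_j$ vanish, $\psi_j\ge0$, and $\int_{I_{2j}}\psi_j\,dt\ge R\tau$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:id}
Let $P\in\cP_n$, $L_0>0$ and $t\le7$. Let $(y^\circ,u^\circ)$ be a trajectory of $P$ on $[0,t]$ with $w=0$ and $|y^\circ|+|u^\circ|\le L_0R$. Assume that $u^\circ$ is piecewise continuous and contains an $(R,\tau)$-probe on some $I\subset[0,t]$. Let $M^\circ,H^\circ$ be the resulting values of \eqref{eq:X}--\eqref{eq:MH} at time $t$, from zero initial values. There is $c>0$ such that, if $M$ is symmetric and
\[
|M-M^\circ|+|H-H^\circ|\le\delta R,\qquad \delta\le cR\tau^{k_0},
\]
then
\begin{equation}\label{eq:est}
\gap_{\bar n}(M)\gtrsim R^2\tau^{k_0},\qquad |HM^{[\bar n]}-\Theta_P|\lesssim\frac{\delta}{R\,\tau^{2k_0}} .
\end{equation}
All constants depend only on $P$ and $L_0$.
\end{theorem}

\section{Stabilization and Tracking Error Convergence}\label{sec:control}
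\subsection{The steering gain}
Write a parameter matrix as $\Theta=(F_0,G_0,\dots,F_{n-1},G_{n-1})$, in accordance with $J$. Its observer realization, of order $N$, is
\[
A_\Theta=\begin{bmatrix}F_{n-1}&I_p&&\\ \vdots&&\ddots&\\ F_1&&&I_p\\ F_0&0&\cdots&0\end{bmatrix},\qquad
B_\Theta=\begin{bmatrix}G_{n-1}\\ \vdots\\ G_1\\ G_0\end{bmatrix},\qquad
C_\Theta=\begin{bmatrix}I_p&0&\cdots&0\end{bmatrix}.
\]
Let $a_\Theta\in\R^{N+1}$ be the polynomial $\det(sI-A_\Theta)$ divided by its norm. Define
\[
\cO_\Theta\xi=\col_{j=1}^{2N}\int_0^1b_j(t)C_\Theta e^{A_\Theta t}\xi\,dt,\qquad
\cR_\Theta c=\sum_{j=1}^{2N}\int_0^1b_j(t)e^{-A_\Theta t}B_\Theta c_j\,dt,
\]
where $c_j\in\R^m$. Define $\cO_P,\cR_P$ by the same formulas with $(A,B,C)$. The observer realization is always observable. By Lemma~\ref{lem:mom}, $\cO_\Theta$ is injective and the range of $\cR_\Theta$ is the reachable subspace. On the open set $\cU=\{\Theta:\gap_n(\cR_\Theta\cR_\Theta^\top)>0\}$, put
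\begin{align*}
K(\Theta)&=-\cR_\Theta^\top(\cR_\Theta\cR_\Theta^\top)^{[n]}e^{5A_\Theta}(\cO_\Theta^\top\cO_\Theta)^{-1}\cO_\Theta^\top,\\
\Lambda(\Theta)&=1+|K(\Theta)|+1/\dist(\Theta,\cU^c).
\end{align*}
The map $K$ is smooth on $\cU$. The function $1/\Lambda$, extended by zero outside $\cU$, is continuous and at most $1$.

\begin{lemma}\label{lem:gain}
For every $P\in\cP_n$, we have $\Theta_P\in\cU$, $a_{\Theta_P}(A)=0$, and $\cR_PK(\Theta_P)\cO_P=-e^{5A}$.
\end{lemma}
\begin{proof}
Let $\Theta=\Theta_P$. By \eqref{eq:reg}, the observer realization has the transfer matrix of $P$. Its reachable part is minimal, hence similar to $P$. Thus there is an injective $\Xi$, whose range is the reachable subspace, with $A_\Theta\Xi=\Xi A$, $B_\Theta=\Xi B$ and $C_\Theta\Xi=C$. It follows that $\cR_\Theta$ has rank $n$, and the Cayley--Hamilton theorem gives $a_\Theta(A)=0$. Finally, $\cO_P=\cO_\Theta\Xi$ and $\Xi\cR_P=\cR_\Theta$, so $\Xi\cR_PK(\Theta)\cO_P=-e^{5A_\Theta}\Xi=-\Xi e^{5A}$.
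\end{proof}

\subsection{The control law}
We describe a controller of period $9$ for $T=19$. Any other $T$ is obtained by a linear change of time, which maps $\cP_n$ onto itself. In the controller equations, $t\in[0,9]$ denotes time modulo $9$. One period is organized as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Interval & Action\\
\hline
$[0,1]$ & record the size of the free output in $\mu$\\
$[1,2]$ & probe with amplitude $\mu$\\
$[2,3]$ & record moments of the free output in $\eta$\\
$[3,5]$ & load a small multiple of the required input into $\zeta$, then wait\\
$[5,6]$ & amplify $\zeta$ while probing\\
$[6,7]$ & complete the probe so that its effect cancels\\
$[7,8]$ & steer the plant to zero\\
$[8,9]$ & reset the controller\\
\hline
\end{tabular}
\end{center}

Let $g_j(t)=6b_1(t-j)$, a continuous pulse on $[j,j+1]$ with unit integral. Divide $[0,1]$ into $2m+1$ equal intervals. Fix a continuous $1$-periodic function $\beta:\R\to\R^m$ whose $j$th component is positive in the interior of the $2j$th interval and zero elsewhere in $[0,1]$.

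The controller state is $z=(z_1,M,H)$, where $z_1=(\mu,\eta,X,\zeta,Z)$. Besides \eqref{eq:X} and \eqref{eq:MH}, the measurements drive
\begin{equation}\label{eq:mueta}
\dot\mu=g_0|y|,\qquad \dot\eta=\col_{j=1}^{2N}\big(b_j(t-2)\,y\big).
\end{equation}
Put $\sigma=|\mu|+|\eta|$. Let $\Omega$ be the open set of data $(\mu,\eta,M,H)$ for which $\sigma>0$, $\gap_{\bar n}(M)>0$ and $\hT\in\cU$. On $\Omega$, define
\begin{equation}\label{eq:load}
\rho^*=\Lambda(\hT)\sigma,\qquad
\ell=\min\big\{\sigma,\dist\big((\mu,\eta,M,H),\Omega^c\big)\big\}\,
\col\Big(a_{\hT},\ \frac{K(\hT)\eta}{\rho^*},\ h(\rho^*)\Big),
\end{equation}
where $h(s)=\frac12+\frac1\pi\arctan(\ln s)$. Set $\ell=0$ outside $\Omega$. All entries of the column in \eqref{eq:load} lie in $[-1,1]$, so $\ell$ is continuous and $|\ell|\lesssim\sigma$.

Partition $\zeta=(\zeta_a,\zeta_c,\zeta_h)$ like that column, and put $\rho=|\zeta_a|$. For $\rho>0$, define
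\begin{align}
q&=\frac1{\Lambda(\hT)}\min\Big\{1,\ \frac{\nu(\rho)^{k_0+1}\gap_{\bar n}(M)}{\rho^2}\Big\},\qquad
\Gamma=\clip\Big(3-\frac{q\rho}{\sigma+\rho/\nu(\rho)}\Big),\label{eq:brake}\\
\kappa&=2\pi g_5\,\nu(\rho)\,\Gamma\,\sqrt{\clip\big(\zeta_h/\rho-h(\rho)\big)},\label{eq:rate}
\end{align}
with $q=0$ when $\gap_{\bar n}(M)=0$. The factor $\Gamma$ stops the amplification when the data show that the plant does not need an input of size $\rho$. The remaining equations are
\begin{align}
\dot\zeta&=g_3\,\ell+\kappa\,\sat_\rho(\zeta),\label{eq:zeta}\\
\dot Z_{ij}&=g_5\,t^j\,\zeta_{a,i}\,\beta(\ln\rho),\qquad 0\le i,j\le N,\label{eq:Z}\\
u&=\mathbf 1_{[1,2]}(t)\,\beta(t)\mu+\sum_{i,j=0}^N(-1)^j\binom NjD^i[t^{N-j}\omega(t)]\,Z_{ij}+\sum_{j=1}^{2N}b_j(t-7)\,\zeta_{c,j}.\label{eq:u}
\end{align}
The last term of \eqref{eq:zeta} and the right-hand side of \eqref{eq:Z} are set to zero at $\rho=0$. They are bounded by a multiple of $\rho\nu(\rho)$, so they are continuous there. Finally, the reset term
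\begin{equation}\label{eq:reset}
-3g_8(t)\big(\fxt{z}{1/2}+\fxt{z}{2}\big)
\end{equation}
is added to $\dot z$. All other terms, and $u$, vanish on $[8,9]$. Since $\int_0^\infty ds/(s^{1/2}+s^2)\le3$, we have $z(9)=0$ for every $z(8)$.

Every term is continuous and vanishes at $t=0$ and $t=9$, so the controller is admissible. As $M$ and $H$ are quadratic in the signals, we measure $z$ by the homogeneous norm
\[
\langle z\rangle=|z_1|+(|M|+|H|)^{1/2}.
\]

\begin{theorem}\label{th:main}
Fix $n,m,p\ge1$ and $T>0$, and let $k=16k_0$. Consider the admissible controller \eqref{eq:X}, \eqref{eq:MH}, \eqref{eq:mueta}--\eqref{eq:reset}, run on the time scale $19t/T$. For every $P\in\cP_n$ there is a constant $L_P$ with the following property. For all $t_0$, $x(t_0)$, $z(t_0)$ and $w$, every maximal closed-loop solution exists on $[t_0,\infty)$ and satisfies
\begin{equation}\label{eq:main}
|x(t)|+|u(t)|+\langle z(t)\rangle\le L_P
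\begin{cases}
\vartheta_k\big(|x(t_0)|+\langle z(t_0)\rangle+\|w\|_{[t_0,t]}\big),&t_0\le t<t_0+T,\\[2pt]
\vartheta_k\big(\|w\|_{[t-T,t]}\big),&t\ge t_0+T .
\end{cases}
\end{equation}
In particular, for every $P\in\cP_n$ the closed loop is FxT stable and FxT-ISS with the same settling time $T$.
\end{theorem}

The second bound involves only the last $T$ units of time. The loop therefore returns exactly to rest within time $T$ after a disturbance ends. The same holds after the controller memory is corrupted, or after the plant jumps to another member of $\cP_n$.

\subsection{Model following}
Let $y_m$ be a reference output available to the controller, and let $\Delta$ be a known monic real polynomial of degree $l\ge1$.

\begin{assumption}\label{as:ref}
The reference is attainable: there is a trajectory $(x^*,u^*)$ of $P$, with $w=0$, such that $Cx^*=y_m$ and $\Delta(D)u^*=0$. Moreover, there is no resonance: $\left[\begin{smallmatrix}A-\lambda I&B\\ C&0\end{smallmatrix}\right]$ has full column rank at every root $\lambda$ of $\Delta$.
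\end{assumption}

The trajectory $(x^*,u^*)$ need not be known. Assumption~\ref{as:ref} holds in the following two situations.
\begin{enumerate}[label=(\alph*)]
\item \emph{State tracking, as in \cite{paul}.} Let $C=I$, let $B$ have full column rank, and let $y_m=x_m$, where $\dot x_m=A_mx_m+B_mr$. Assume the matching conditions $A_m=A+BK_x$, $B_m=BK_r$, and let $\Delta_r(D)r=0$ for a known monic $\Delta_r$. Take $\Delta=\Delta_r\det(sI-A_m)$ and $u^*=K_xx_m+K_rr$.
\item \emph{Output tracking.} Let $m=p$ and $\Delta(D)y_m=0$, and let the rank condition hold. The determinant of the system matrix is then coprime to $\Delta$. Hence that matrix, evaluated at $D$, is invertible on $\ker\Delta(D)$, which gives $(x^*,u^*)$. The plant need not be minimum phase.
\end{enumerate}

\begin{corollary}\label{cor:mrac}
Generate $u$ by the internal model $\Delta(D)u=\tilde u$. Let $\tilde u$ be the output of the controller of Theorem~\ref{th:main} for the order $n+ml$, driven by $y-y_m$, and let $k$ be its exponent. For every $P\in\cP_n$ and every reference satisfying Assumption~\ref{as:ref}, and for all initial data,
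\[
|Cx(t)-y_m(t)|+|x(t)-x^*(t)|+|u(t)-u^*(t)|\lesssim\vartheta_k\big(\|w\|_{[t-T,t]}\big),\qquad t\ge t_0+T .
\]
The constant does not depend on the reference, and the error system is FxT-ISS.
\end{corollary}
\begin{proof}
Consider the cascade with state $(x,u,\dots,u^{(l-1)})$, input $\tilde u$ and output $Cx$. In a left eigenvector orthogonal to the input matrix, the components belonging to $u^{(l-1)},\dots,u$ vanish in turn. What remains is a left eigenvector of $A$ orthogonal to $B$, which is impossible. An unobservable eigenvector with $u=0$ contradicts observability of $P$. One with $u\ne0$ has a root of $\Delta$ as its eigenvalue and contradicts the rank condition. So the cascade belongs to $\cP_{n+ml}$. The deviation from $(x^*,u^*)$ obeys this cascade with measured output $y-y_m$, and Theorem~\ref{th:main} applies.
\end{proof}

\section{Necessity of the Assumptions}\label{sec:nec}
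For convergence of the plant state alone, an upper bound on the order is enough \cite{martensson}. For stability of the closed loop it is not, even without disturbances and without a deadline.

\begin{theorem}\label{th:order}
Suppose that an admissible controller makes the closed loop UGAS for some $P\in\cP_n$. Then, for every $n'>n$, it fails to do so for some plant in $\cP_{n'}$. Consequently, for a nonempty set $\mathcal N$ of positive integers, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item one admissible controller gives UGAS for all plants in $\bigcup_{n\in\mathcal N}\cP_n$;
\item for each $T>0$, one admissible controller gives FxT-ISS with settling time $T$ for all these plants;
\item $\mathcal N$ has exactly one element.
\end{enumerate}
\end{theorem}

Three other features of the results in Section~\ref{sec:control} are also forced.

\begin{theorem}\label{th:limits}
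Fix $n\ge1$ and $T>0$.
\begin{enumerate}[label=(\roman*)]
\item No time-invariant admissible controller gives UGAS for all plants in $\cP_n$.
\item Suppose that an admissible controller gives FxT stability with settling time $T$ for all plants in $\cP_n$. Suppose also that, for one $P\in\cP_n$ and some $\gamma\in\mathcal K$, all solutions starting from the origin at time $0$ with $d=0$ satisfy $|u(t)|\le\gamma(\|v\|_{[0,t]})$ for almost all $t$. Then
\[
\int_0^\infty\frac{ds}{\gamma(s)}<\infty .
\]
In particular, $\gamma(s)=O(\vartheta_1(s))$ fails both as $s\to0$ and as $s\to\infty$.
\item Let $m=1$, $B\ne0$, $w=0$ and $\dot x_m=A_mx_m+Br$. No finite-dimensional controller whose maps $f,U$ are continuous functions of $(t,z,x,x_m,r)$ gives $x=x_m$ on $[t_0+T,\infty)$ for all matrices $A=A_m-BK_x$, all $t_0$, all initial states and all bounded continuous $r$.
\end{enumerate}
\end{theorem}

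\section{Illustrative Example}\label{sec:ex}
The second-order example of \cite{paul} has $\det(sI-A_m)=s^2+10s+7$ and
\[
r(t)=5+3\sin t+5\sin(2t)\,\mathbf 1_{\{t\ge5\}} .
\]
It falls under situation (a) on each side of $t=5$, with
\[
\Delta(s)=s(s^2+1)(s^2+4)(s^2+10s+7).
\]
Choose $T=1$. Without disturbances, Corollary~\ref{cor:mrac} gives $x=x_m$ on $[1,5]$ and on $[6,\infty)$. This holds for every controllable pair $(A,B)$ that satisfies the matching conditions, and for every initial state of the plant and the controller. With disturbances, the error on these intervals obeys the bound of the corollary. These conclusions are analytical; no simulation is reported.

\section{Conclusion}
One continuous periodic output feedback makes the closed loop FxT-ISS for all minimal linear plants of a given order, with a common prescribed settling time and no excitation assumption. In the same class of controllers, even UGAS is impossible for all minimal plants of two orders. The design establishes what is achievable and has not been tuned for practical use: $L_P$ can be very large, and it is not uniform over the plants. The smallest possible power of the logarithm in the gain remains open, as does the extension to time-varying plants.

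\appendix
\section{Proof of Theorem~\ref{th:id}}
For $\theta\in E_P$, write $\theta^\top J=\theta_y(D)y+\theta_u(D)u$, where $\theta_y,\theta_u$ are rows of polynomials. Let $a_0(s)=\det(sI-A)$. Every trajectory with $w=0$ satisfies
\begin{equation}\label{eq:Q}
a_0(D)\,\theta^\top J=Q_\theta(D)u,\qquad Q_\theta(s)=\theta_y(s)\,C\operatorname{adj}(sI-A)B+a_0(s)\theta_u(s).
\end{equation}
Suppose $Q_\theta=0$. Then $\theta^\top J$ vanishes along all smooth trajectories that are zero for negative times. By controllability, these trajectories reach any value of $(x,u,\dots,u^{(n-1)})$. Hence $\theta\perp E_P$, and $\theta=0$.

Now let $\theta\in E_P$ be a unit vector, and let $\alpha,\psi$ be as in Definition~\ref{def:probe}. The row $\alpha Q_\theta$ is nonzero. By compactness of the unit spheres, there are $j$ and $s\in[0,1]$ with $|\alpha(s)Q_{\theta,j}(s)|\gtrsim1$, uniformly in $\theta$ and $\alpha$. From \eqref{eq:ideal} and \eqref{eq:Q}, the regressor $\Phi^\circ$ of the given trajectory satisfies
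\begin{equation}\label{eq:weak}
a_0(D)D^{N+n+2}\,\theta^\top\Phi^\circ=n!\,\alpha(D)Q_\theta(D)\psi
\end{equation}
in the interior of $I$.

Choose a smooth cutoff $\chi$ equal to $1$ on $I_{2j}$ and supported in the interior of $I_{2j-1}\cup I_{2j}\cup I_{2j+1}$, with $|\chi^{(i)}|\lesssim\tau^{-i}$ for $i\le2n+N+2$. Test \eqref{eq:weak} against $\chi(t')e^{-st'}$. Since $\psi$ vanishes on $I_{2j\pm1}$, the right-hand side has absolute value
\[
n!\,|\alpha(s)Q_{\theta,j}(s)|\int_{I_{2j}}e^{-st'}\psi_j(t')\,dt'\gtrsim R\tau .
\]
The left-hand side is $\lesssim\tau^{-(2n+N+2)}\|\theta^\top\Phi^\circ\|_{L^2(I)}$. As $g=1$ on $I$, we obtain
\[
\theta^\top M^\circ\theta\ge\lambda:=c_1R^2\tau^{k_0}
\]
for some $c_1>0$.

By \eqref{eq:ideal}, the range of $M^\circ$ is therefore exactly $E_P$. Thus $\lambda_{\bar n}(M^\circ)\ge\lambda$ and $H^\circ(M^\circ)^{[\bar n]}=\Theta_P$. Also $|H^\circ|\lesssim R^2$. With $c=c_1/4$, Lemma~\ref{lem:inv} gives the bound on the gap, and
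\[
|HM^{[\bar n]}-\Theta_P|\le\frac{2\delta R}{\lambda}+\frac{3|H^\circ|\,\delta R}{\lambda^2}\lesssim\frac{\delta}{R\tau^{2k_0}} .
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{th:main}}
Fix $P\in\cP_n$ and take $T=19$. Consider any solution on $[t_0,t_1]\subset[0,9]$, and any number $S>0$ with
\[
S\ge|x(t_0)|+\langle z(t_0)\rangle+\|w\|_{[t_0,t_1]} .
\]

The saturation in \eqref{eq:zeta} never acts on $\zeta_a$. Hence, on $[5,6]$, $\rho$ is nondecreasing. Once $\rho>0$, we have $\dot\rho=\kappa\rho$, and the unit polynomial $\alpha=\zeta_a/\rho$ is constant. Put $\psi=g_5\rho\,\beta(\ln\rho)$, and let $t'\in[5,6]$ be a time with $\rho(t')>0$. Then \eqref{eq:Z} and \eqref{eq:u} give, for $t'\le t\le7$,
\begin{equation}\label{eq:neutral}
u=\alpha(D)\varphi+u_0,\qquad \varphi(t)=\omega(t)\int_{t'}^t(t-s)^N\psi(s)\,ds .
\end{equation}
Indeed, up to $N$ derivatives of $\varphi$ can be taken under the integral sign. The term $u_0$ is the contribution of $Z(t')$. On $[t',6]$ it is a polynomial of degree at most $N$, so there
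\begin{equation}\label{eq:probe}
D^{N+1}u=N!\,\alpha(D)\psi .
\end{equation}

\begin{lemma}\label{lem:lin}
Let $\bar\rho(t)$ be the maximum of $\rho$ on $[t_0,t]\cap[5,6]$, or zero if this set is empty. Then
\[
|x(t)|+|u(t)|+\langle z(t)\rangle\lesssim S+\bar\rho(t).
\]
\end{lemma}
\begin{proof}
We have $|u|\lesssim|z_1|$ and $|\ell|\lesssim|z_1|$. Outside $[5,6]\cup[8,9]$, it follows that $|\dot x|+|\dot z_1|\lesssim|x|+|z_1|+S$. On $[5,6]$ the same bound holds for all components except $\zeta$. There, each entry of $\dot\zeta$ is at most $\kappa\rho=\dot\rho$ in absolute value, so the change of $\zeta$ is $\lesssim\bar\rho$. On $[8,9]$, $u=0$ and no entry of $z$ grows in absolute value. Gronwall's inequality gives the bound for $x$, $u$ and $z_1$. Then \eqref{eq:MH} gives $|M|+|H|\lesssim(S+\bar\rho)^2$.
\end{proof}

The next lemma shows that neither noise nor a wrong controller state can cause a large amplification.

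\begin{lemma}\label{lem:bound}
On $[t_0,t_1]$, we have $|x|+|u|+\langle z\rangle\lesssim S\nu(S)^{2k_0}\le\vartheta_{4k_0}(S)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lin}, it suffices to bound $\rho$ on $[t_0,t_1]\cap[5,6]$, which we assume nonempty. On this interval $\sigma$ is constant. At its left endpoint, $\sigma+\rho\lesssim S$: this is immediate if $t_0\ge5$, and follows from Lemma~\ref{lem:lin} and continuity if $t_0<5$.

Let $R$ be an integer power of $e$ such that
\begin{equation}\label{eq:R}
R\ge L_1S\,\nu(R)^{2k_0},\qquad \nu(R)\ge L_1 .
\end{equation}
Here $L_1\ge1$ is a large constant depending only on $P$. The implicit constants in Steps 1 and 2 do not depend on $L_1$. For large $L_1$, $\rho$ starts below $R$. We claim that it cannot reach $e^2R$. Suppose that it does.

\emph{Step 1: growth produces a probe.} Let $I$ be the interval between the first times at which $\rho=R$ and $\rho=eR$. Divide it at the first times at which $\ln(\rho/R)=i/(2m+1)$. Since $\rho$ is monotone and $\ln R$ is an integer, $\psi$ has the pattern required in Definition~\ref{def:probe}. On $I$, \eqref{eq:rate} gives
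\[
\frac{d}{dt}\ln\rho=\kappa\lesssim g_5\,\nu(R).
\]
Thus each subinterval has length $\gtrsim1/\nu(R)$, and
\[
\int_{I_{2j}}\psi_j\,dt\gtrsim\frac R{\nu(R)}\int_{I_{2j}}\beta_j(\ln\rho)\,\kappa\,dt=\frac R{\nu(R)}\int_0^1\beta_j(s)\,ds .
\]
By \eqref{eq:probe}, $u$ contains an $(R,\tau)$-probe on $I$ with $\tau\asymp1/\nu(R)$.

\emph{Step 2: the probe stops the growth.} Let $t\in[5,6]$ be any time with $eR\le\rho(t)\le e^2R$. Let $u^\circ$ equal $0$ before $t_0$ and $u$ afterwards, and let $y^\circ$ be the response of $P$ to $u^\circ$ from the zero state, with $w=0$. Lemma~\ref{lem:lin} gives $|y^\circ|+|u^\circ|\lesssim R$ on $[0,t]$. By linearity, $|y-y^\circ|\lesssim S$ almost everywhere on $[t_0,t]$. The same bound follows for $\Phi-\Phi^\circ$ and $Y-Y^\circ$. Since $|M(t_0)|+|H(t_0)|\le S^2$, at time $t$ we have
\[
|M-M^\circ|+|H-H^\circ|\lesssim SR .
\]
For large $L_1$, \eqref{eq:R} allows us to apply Theorem~\ref{th:id} with $\delta\asymp S$. It gives
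\[
\frac{\nu(\rho)^{k_0+1}\gap_{\bar n}(M)}{\rho^2}\gtrsim\nu(R)\ge L_1,\qquad |\hT-\Theta_P|\lesssim\frac1{L_1}.
\]
Hence $q\ge1/(2\Lambda(\Theta_P))$ for large $L_1$. On the other hand, $\sigma/\rho+1/\nu(\rho)\lesssim1/L_1$. For large $L_1$, \eqref{eq:brake} therefore gives $\Gamma=0$. So $\dot\rho=0$ whenever $\rho\in[eR,e^2R]$. This contradiction proves the claim.

\emph{Step 3: choice of $R$.} Fix $L_1$. For $L_2\ge1$, put $R_0=L_2S\nu(S)^{2k_0}$. The interval $[\ln R_0,\ \ln R_0+2\sqrt{L_1}+2]$ contains an integer of absolute value at least $\sqrt{L_1}$. Take it as $\ln R$, so that $\nu(R)\ge L_1$. Since $\ln\nu(S)\le|\ln S|$,
\[
|\ln R|\le\ln L_2+2\sqrt{L_1}+2+(1+2k_0)|\ln S| .
\]
Thus $\nu(R)\le L_3\nu(L_2)\nu(S)$, with $L_3$ independent of $L_2$ and $S$. The first inequality in \eqref{eq:R} holds once $L_2\ge L_1(L_3\nu(L_2))^{2k_0}$, which is true for large $L_2$. We conclude that $\bar\rho\le e^2R\lesssim S\nu(S)^{2k_0}$.
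\end{proof}

By letting $S$ decrease, Lemma~\ref{lem:bound} also covers zero initial data and $w=0$. In that case the zero solution is the only one.

\begin{lemma}\label{lem:cycle}
Consider a solution on $[0,9]$ with $z(0)=0$, and let $W=\|w\|_{[0,9]}$. Then $z(9)=0$ and $|x(9)|\lesssim\vartheta_{4k_0}(W)$, uniformly in $x(0)$.
\end{lemma}
\begin{proof}
The reset gives $z(9)=0$. Put $s_0=|x(0)|$, and let $c_0\in(0,1]$ be a small constant depending only on $P$. If $W\ge c_0s_0$, Lemma~\ref{lem:bound} gives the result. Assume from now on that $W<c_0s_0$. We show that $|x(9)|\lesssim W$. The implicit constants below do not depend on $c_0$.

\emph{Step 1: identification.} By observability, $\int_0^1g_0|Ce^{At}x(0)|\,dt\asymp s_0$. For small $c_0$, it follows that $R:=\mu(1)\asymp s_0$. On $[1,2]$, the input $u=R\beta$ contains an $(R,\tau)$-probe with a fixed $\tau$: take $\alpha(s)=s^{N+1}$ and $\psi=u$.

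Let $y^\circ$ be the response to the actual input from $x(0)$ with $w=0$. Then $|y-y^\circ|\lesssim W$. As long as $\bar\rho\lesssim s_0$, Lemma~\ref{lem:lin} gives $|y^\circ|+|u|\lesssim R$, and hence $|M-M^\circ|+|H-H^\circ|\lesssim WR$. For small $c_0$, Theorem~\ref{th:id} shows that $\hT(t)$ is defined and
\begin{equation}\label{eq:close}
|\hT(t)-\Theta_P|\lesssim W/s_0
\end{equation}
at all such times $t\in[2,6]$.

This applies on $[3,4]$, where $\bar\rho=0$ and $(\mu,\eta,M,H)$ is constant. Denote the estimate there by $\hT_0$. For small $c_0$, the data lie in $\Omega$ and $\Lambda(\hT_0)\le2\Lambda(\Theta_P)$. Fix the value $\rho^*=\Lambda(\hT_0)\sigma\lesssim s_0$. Then
\[
\zeta(5)=\zeta(4)=\varepsilon\col\big(a_{\hT_0},\ K(\hT_0)\eta/\rho^*,\ h(\rho^*)\big),\qquad 0<\varepsilon\le\sigma\le\rho^* .
\]

\emph{Step 2: amplification.} All entries of $\zeta(5)$ have absolute value at most $\rho(5)=\varepsilon$. Regard $\kappa$ and $\rho$ as given functions of time on $[5,6]$. Then \eqref{eq:zeta} is Lipschitz in $\zeta$, and its unique solution is $\zeta(t)=\rho(t)\zeta(5)/\varepsilon$. In particular $\zeta_h/\rho=h(\rho^*)$. By \eqref{eq:rate}, $\rho$ cannot exceed $\rho^*$.

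Consequently, \eqref{eq:close} holds on $[5,6]$. For small $c_0$ it gives $\Lambda(\hT(t))\ge\Lambda(\hT_0)/2$. Hence $q\rho\le\rho^*/\Lambda(\hT(t))\le2\sigma$, and $\Gamma=1$ throughout $[5,6]$. Using $h'(\rho)=1/(\pi\rho\nu(\rho))$, we find
\[
\frac{d}{dt}\sqrt{h(\rho^*)-h(\rho)}=-g_5\qquad\text{while }\rho<\rho^* .
\]
The square root starts below $1$, and $g_5$ has unit integral. Therefore $\rho(6)=\rho^*$, and $\zeta_c=K(\hT_0)\eta$ on $[6,8]$.

\emph{Step 3: cancellation of the probe.} We have $u=0$ on $[2,5]$ and $Z(5)=0$. By \eqref{eq:neutral}, $u=a_{\hT_0}(D)\varphi$ on $[5,7]$, with $|\varphi|\lesssim s_0$. The function $\varphi$ and its first $N$ derivatives vanish at $5$ and at $7$. Integration by parts gives
\[
\int_5^7e^{A(7-t)}Bu\,dt=a_{\hT_0}(A)\int_5^7e^{A(7-t)}B\varphi\,dt .
\]
By Lemma~\ref{lem:gain} and \eqref{eq:close}, $|a_{\hT_0}(A)|\lesssim W/s_0$. Thus $|x(7)-e^{5A}x(2)|\lesssim W$.

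\emph{Step 4: steering.} From \eqref{eq:mueta}, $|\eta-\cO_Px(2)|\lesssim W$ and $|\eta|\lesssim s_0$ on $[3,8]$. Smoothness of $K$ and \eqref{eq:close} give $|\zeta_c-K(\Theta_P)\cO_Px(2)|\lesssim W$ on $[6,8]$. Lemma~\ref{lem:gain} and Step 3 now yield $|x(7)+\cR_P\zeta_c|\lesssim W$. Since $|x(8)-e^A(x(7)+\cR_P\zeta_c)|\lesssim W$ and $u=0$ on $[8,9]$, we obtain $|x(9)|\lesssim W$.
\end{proof}

We can now finish the proof. Lemma~\ref{lem:bound} excludes finite escape times. An interval of length less than $19$ is covered by at most four periods, so four applications of that lemma give the first line of \eqref{eq:main}.

Let $t\ge t_0+19$, $W=\|w\|_{[t-19,t]}$ and $j=\lfloor t/9\rfloor$. The interval $[t-19,t]$ contains the reset phase $[9j-10,9j-9]$, so $z(9j-9)=0$. Lemma~\ref{lem:cycle} gives $z(9j)=0$ and $|x(9j)|\lesssim\vartheta_{4k_0}(W)$. Lemma~\ref{lem:bound} on $[9j,t]$ then bounds the left-hand side of \eqref{eq:main} by a multiple of $\vartheta_{8k_0}(W)\le\vartheta_k(W)$. Finally, $\langle z\rangle$ and $|z|$ are bounded by $\mathcal K_\infty$ functions of each other, so \eqref{eq:main} implies FxT-ISS. \qed

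\section{Proof of Theorem~\ref{th:order}}
\emph{Step 1: small noise produces a bounded input.} Consider the closed loop with $P$, and write $\xi=(x,z)$. By UGAS, there are $\epsilon\in(0,\frac12)$ and a multiple $\tau$ of the period such that unperturbed solutions with $|\xi(0)|\le\epsilon$ satisfy $|\xi|\le\frac12$ and $|\xi(\tau)|\le\epsilon/2$.

There is $\delta>0$ such that solutions with $|\xi(0)|\le\epsilon$, $d=0$ and $|v|\le\delta$ satisfy $|\xi|<1$ on $[0,\tau]$ and $|\xi(\tau)|\le\epsilon$. Otherwise, take counterexamples with $\delta\to0$ and stop them when $|\xi|$ first reaches $1$. The Arzel\`a--Ascoli theorem gives an unperturbed solution that violates one of the preceding bounds.

By periodicity, this estimate can be iterated. Hence there is $\bar u>0$ such that, for continuous $v$ and every $t\ge0$,
\begin{equation}\label{eq:total}
\xi(0)=0\ \text{ and }\ |v|\le\delta\text{ on }[0,t]\quad\Longrightarrow\quad|u|\le\bar u\text{ on }[0,t].
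\end{equation}

\emph{Step 2: a plant with additional modes.} Let $F$ be a diagonal matrix of size $n'-n$ whose diagonal entries are distinct, at least $1$, and not eigenvalues of $A$. Let $o\in\R^{n'-n}$ be a unit vector with no zero entry, and let $\mathbf e_1$ be the first coordinate vector of $\R^p$. By the Hautus test, the plant
\[
\dot x=Ax+Bu,\qquad \dot x_e=Fx_e+\frac{\delta}{2\bar u}\,o\,u_1,\qquad y=Cx+\mathbf e_1\,o^\top x_e
\]
belongs to $\cP_{n'}$. Suppose that its closed loop is UGAS.

Consider all solutions with $x(0)=0$, $z(0)=0$ and $|x_e(0)|\le\delta$. They are uniformly bounded, and they all satisfy $|x_e(t_1)|<\delta$ for some common $t_1$. By Lemma~\ref{lem:top}(i), the values of $\max_{[0,t_1]}|x_e|$ over these solutions form an interval. It contains $0$ and a number at least $\delta$. So some solution has $\max_{[0,t_1]}|x_e|=\delta$.

This maximum is attained at a time $t<t_1$. The pair $(x,z)$ solves the closed loop with $P$ and the noise $v=\mathbf e_1o^\top x_e$, so \eqref{eq:total} gives $|u(t)|\le\bar u$. At that time,
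\[
\tfrac12\tfrac{d}{dt}|x_e|^2\ge\delta^2-\delta^2/2>0,
\]
which contradicts maximality. This proves the first assertion, and hence (i)$\Rightarrow$(iii). Theorem~\ref{th:main} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is immediate. \qed

\section{Proof of Theorem~\ref{th:limits}}
(i) Consider the two plants in $\cP_n$ given by $\dot x_i=x_{i+1}$ for $i<n$, $\dot x_n=\pm u_1$ and $y=\mathbf e_1x_1$. Under a time-invariant controller, their closed-loop fields differ only in the sign of one component. Their indices at the origin are opposite. By Lemma~\ref{lem:top}(ii), they cannot both be asymptotically stable.

(ii) Let $0<\varepsilon<1$. Apply the controller to $(A,\varepsilon^2B,C)\in\cP_n$ with $w=0$, $z(0)=0$ and $|x(0)|=\varepsilon$. Let $u,y,z$ be the resulting signals. Since $x(T)=0$, variation of constants gives $\int_0^T|u|\,dt\gtrsim1/\varepsilon$.

Let $\tilde x$ be the response of $P$ to $u$ from the zero state, and put $v=y-C\tilde x$. Then $(\tilde x,z)$ solves the closed loop with $P$ and the noise $v$, and it starts from the origin. For a constant $L$ independent of $\varepsilon$,
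\[
\|v\|_{[0,t]}\le V(t):=L\Big(\varepsilon+\int_0^t|u|\,ds\Big),\qquad 0\le t\le T .
\]
Hence $\dot V\le L\gamma(V)$, and $\int_{L\varepsilon}^{V(T)}ds/\gamma(s)\le LT$. Since $V(T)\gtrsim1/\varepsilon$, letting $\varepsilon\to0$ proves the claim.

(iii) Suppose that such a controller exists. Take $x_m(0)=0$ and $r(t)=\clip(t-2T)$, and choose a solution for $K_x=0$. On $[T,2T]$ it satisfies $x=0$, and hence $u=0$. This piece is therefore a closed-loop solution for every $K_x$.

For each $K_x$, continue it beyond $2T$. The assumed property, with $t_0=T$, gives $x=x_m$ and thus $u=K_xx_m+r$ for $t\ge2T$. All these continuations solve the same equation $\dot z=f(t,z,x_m,x_m,r)$ from the same value $z(2T)$. By continuity of $f$ and $U$, the inputs are bounded, uniformly in $K_x$, on some interval $[2T,2T+\delta]$. But $x_m$ does not vanish identically there, and $K_x$ is arbitrary. This is a contradiction. \qed

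\begin{thebibliography}{99}
\bibitem{narendra} K.~S. Narendra and A.~M. Annaswamy. \emph{Stable Adaptive Systems}. Prentice Hall, 1989.
\bibitem{anderson} B.~D.~O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. \emph{Automatica}, 21(3):247--258, 1985.
\bibitem{chowdhary} G.~Chowdhary and E.~Johnson. Concurrent learning for convergence in adaptive control without persistency of excitation. In \emph{49th IEEE Conference on Decision and Control}, pages 3674--3679, 2010.
\bibitem{roy} S.~B. Roy, S.~Bhasin, and I.~N. Kar. Combined MRAC for unknown MIMO LTI systems with parameter convergence. \emph{IEEE Trans. Automatic Control}, 63(1):283--290, 2018.
\bibitem{wang} J.~Wang, S.~Baldi, and H.~J. van Waarde. Data-driven robust model reference adaptive control with parameter convergence. arXiv:2606.07911, 2026.
\bibitem{polyakov} A.~Polyakov. Nonlinear feedback design for fixed-time stabilization of linear control systems. \emph{IEEE Trans. Automatic Control}, 57(8):2106--2110, 2012.
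\bibitem{zhang} K.-K. Zhang and E.~Fridman. Using artificial delays for prescribed/fixed-time static output feedback control of linear systems. arXiv:2610.33878, 2026.
\bibitem{zimenko} K.~Zimenko, D.~Efimov, and A.~Polyakov. Adaptive finite-time and fixed-time control design using output stability conditions. \emph{Int. J. Robust and Nonlinear Control}, 32(11):6361--6378, 2022.
\bibitem{karafyllis} I.~Karafyllis and M.~Krstic. Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification. \emph{IEEE Trans. Automatic Control}, 63(10):3261--3275, 2018.
\bibitem{paul} C.~K. Paul, K.~Nath, I.~N. Kar, D.~Efimov, and R.~Ushirobira. Robust fixed-time model reference adaptive control. arXiv:2604.20234, 2026.
\bibitem{nussbaum} R.~D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. \emph{Systems \& Control Letters}, 3(5):243--246, 1983.
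\bibitem{martensson} B.~M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems \& Control Letters}, 6(2):87--91, 1985.
\bibitem{fu} M.~Fu and B.~R. Barmish. Adaptive stabilization of linear systems via switching control. \emph{IEEE Trans. Automatic Control}, 31(12):1097--1103, 1986.
\bibitem{millerdavison} D.~E. Miller and E.~J. Davison. An adaptive controller which provides Lyapunov stability. \emph{IEEE Trans. Automatic Control}, 34(6):599--609, 1989.
\bibitem{kreisselmeiersmith} G.~Kreisselmeier and M.~C. Smith. Stable adaptive regulation of arbitrary $n$th-order plants. \emph{IEEE Trans. Automatic Control}, 31(4):299--305, 1986.
\bibitem{homockqai} B.~Ho-Mock-Qai and W.~P. Dayawansa. Time-varying simultaneous stabilization, Part I: Countable families of LTI systems. Technical report, University of Maryland, 1996.
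\bibitem{miller} D.~E. Miller. Near optimal LQR performance for a compact set of plants. \emph{IEEE Trans. Automatic Control}, 51(9):1423--1439, 2006.
\bibitem{shinbrot} M.~Shinbrot. On the analysis of linear and nonlinear systems. \emph{Trans. ASME}, 79:547--552, 1957.
\bibitem{kreisselmeier} G.~Kreisselmeier. Adaptive observers with exponential rate of convergence. \emph{IEEE Trans. Automatic Control}, 22(1):2--8, 1977.
\bibitem{willems} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor. A note on persistency of excitation. \emph{Systems \& Control Letters}, 54(4):325--329, 2005.
\bibitem{coron94} J.-M. Coron. On the stabilization of controllable and observable systems by an output feedback law. \emph{Mathematics of Control, Signals, and Systems}, 7:187--216, 1994.
\bibitem{francis} B.~A. Francis and W.~M. Wonham. The internal model principle of control theory. \emph{Automatica}, 12(5):457--465, 1976.
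\bibitem{wazewski} T.~Wa\.zewski. Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires. \emph{Ann. Soc. Polon. Math.}, 20:279--313, 1947.
\bibitem{aubin} J.-P. Aubin and A.~Cellina. \emph{Differential Inclusions}. Springer, 1984.
\bibitem{krasnoselskii} M.~A. Krasnosel'ski\u{\i} and P.~P. Zabre\u{\i}ko. \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.
\bibitem{coronbook} J.-M. Coron. \emph{Control and Nonlinearity}. American Mathematical Society, 2007.
\end{thebibliography}

\end{document}
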